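# Subexponential Time Suffices for Global AUPRC Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Provable stochastic methods for maximizing the area under the precision-recall curve (AUPRC) find a stationary point of a non-convex surrogate, which gives no guarantee on AUPRC itself. We study the global problem: on an arbitrary distribution with arbitrary labels, come within $\epsilon$ of the AUPRC of the best linear model. Exhaustive search does this in time exponential in the dimension $d$. We give a stochastic algorithm that does it in time $\exp(d^{\alpha}/\epsilon^{O(1)})\cdot\widetilde O(1/\pi)$ for any fixed $\alpha>2/3$, where $\pi$ is the fraction of positives. The benchmark is the best linear model at an inverse-polynomial margin, or exactly the best linear model when features and weights are polynomially bounded integers. Much smaller margins are also allowed, and class imbalance does not enter the exponent. The same algorithm agnostically learns polynomial-weight halfspaces under every distribution. The main tool is a label-free reweighting procedure that makes progress whenever many points lie close to an unknown hyperplane. The learned scorer is non-linear, and under the randomized exponential time hypothesis this is necessary.

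## 1 INTRODUCTION

When positives are rare, a model is usually judged by how well it places them at the top of a ranked list. The standard summary of this ability is AUPRC [1], whose finite-sample counterpart is average precision (AP). Both are discontinuous and non-convex in the parameters of the model.

Provable stochastic methods therefore replace AP by a smooth surrogate. Qi et al. [2] find an $\epsilon$-stationary point of such a surrogate in $O(1/\epsilon^5)$ iterations. Wang, Yang, Zhang and Yang [3] reduce this to $O(1/\epsilon^4)$ with momentum, and variance reduction gives $O(1/\epsilon^3)$ [4].

Stationarity, however, does not control AUPRC. Take the sigmoid-linear scores used in [3], without a regularizer, and scale a generic weight vector towards infinity. The ranking stays the same, however poor it is, while the surrogate gradient tends to zero.

This leaves the question that motivates the whole line of work: **at what cost can one provably match the AUPRC of the best model?** For linear models on unrestricted data, the known routes take time essentially exponential in the dimension or in the inverse margin. We show that this can be avoided. Our contributions are as follows.

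- We give an algorithm, GLAP, that comes within $\epsilon$ of every linear model evaluated at margin $\gamma$, both in AUPRC and in recall at every list length. The exponent of its running time is about $d^{2/3}\ln(1/\gamma)$ for fixed $\epsilon$. It assumes only that the features are bounded.
- The dependence on class imbalance is $1/\pi$ up to logarithms. This is the order of the number of examples needed to see a single positive.
- The guarantee also holds for classification error. To our knowledge, no $\exp(d^{1-\Omega(1)})$-time distribution-free agnostic learner was known for polynomial-weight halfspaces, even on the Boolean cube with constant $\epsilon$.
- Under the randomized exponential time hypothesis, no algorithm that returns a linear scorer achieves such a running time.

**Table 1.** Guarantees for linear models. In the last three rows, $\epsilon$ and $\pi$ are fixed and $\gamma=1/\mathrm{poly}(d)$.

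| Method | Guarantee | Cost |
|---|---|---|
| SOAP [2] | stationary point of a surrogate | $O(1/\epsilon^5)$ iterations |
| MOAP, ADAP [3] | stationary point of a surrogate | $O(1/\epsilon^4)$ iterations |
| MSVR [4] | stationary point of a surrogate | $O(1/\epsilon^3)$ iterations |
| Exhaustive search | global, AUPRC and error | $\exp(\widetilde O(d))$ |
| Kernel method [5] | global, error | $\exp(\widetilde O(1/\gamma))$ |
| GLAP (this paper) | global, AUPRC and error | $\exp(O(d^{\alpha}))$, any $\alpha>2/3$ |

## 2 RELATED WORK

**AUPRC/AP Optimization.** Earlier methods optimize convex bounds or smooth approximations of AP [6, 7]. The compositional formulation of [2, 3] led to a general theory of coupled compositional optimization [4, 8, 9]. For the non-convex AP objective, these results concern stationarity unless a further condition such as gradient dominance is imposed.

**Agnostic Learning of Halfspaces.** Polynomial-time distribution-free learning is impossible under standard average-case or lattice assumptions [10, 11]. Fast algorithms therefore assume a structured marginal distribution [12, 13] or a large margin [5, 14]. Pointwise approximation in a fixed basis does not help in general, since majority functions already require exponentially many basis functions [15].

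The closest subexponential results are the following. Diakonikolas, Kane and Ren [16] beat the fixed-basis barrier for disjunctions by decomposing the distribution. Alman, Patel and Servedio [17] learn functions of constantly many halfspaces in time $2^{\widetilde O(\sqrt d)}$ from noiseless labels. A recent preprint [18] uses Fourier phases to learn compositions of halfspaces agnostically in time $2^{O(d/\log\log d)}$. Our bound is much smaller, but it concerns a single halfspace and needs $\ln(1/\gamma)\le d^{1/3-\Omega(1)}$ to be subexponential.

**Origins of the Techniques.** Determinant potentials are used in outlier removal for halfspaces [19, 20]. Decomposing a measure to control its covariance is the theme of [21]. Reweightings of subexponential cost appear in work on the log-rank conjecture and on rounding [22, 23].

Stein's identity with Fourier test functions is the basis of non-Gaussian component analysis [24]. Extrapolation is a classical debiasing device, used for compositional objectives in [9]. Turning a test into a weak predictor follows the idea of learning by refutation [25, 26]. Our outer loop is a relative-error form of agnostic boosting and multicalibration [27, 28, 29].

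The new ingredient is Lemma 3. It shows that, for an arbitrary distribution, concentration near a hyperplane can always be exploited at subexponential cost.

## 3 MAIN RESULTS

**Notation.** Examples $(\mathbf x,y)\in\mathbb R^d\times\{-1,1\}$ are drawn independently from an unknown distribution, which may be the uniform distribution on a training set. Let $y^+=\mathbb I(y=1)$ and $\pi=\mathrm E y^+>0$. For simplicity, $\pi$ is given to the algorithm. We write $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Upper bounds count real arithmetic operations, elementary functions and random draws. We do not analyze rounding.

**Preliminaries.** A scorer $h$ ranks examples in decreasing order, with ties broken at random. For $a\in[0,1]$, let $\mathcal A_a$ be the rule that selects the top $a$ fraction. It equals $1$ above a threshold, $0$ below it and a constant at it, with $\mathrm E\mathcal A_a=a$. Define

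$$
\mathrm{Rec}_h(a)=\frac{\mathrm E[y^+\mathcal A_a]}{\pi},\qquad
a_h(r)=\min\{a:\mathrm{Rec}_h(a)\ge r\},\qquad
\mathrm{AUPRC}(h)=\int_0^1\frac{\pi r}{a_h(r)}\,dr .
$$

The integrand is the precision at recall $r$.

For a unit vector $\mathbf w$, let $\mathrm{Rec}_{\mathbf w,\gamma}$ and $\mathrm{AUPRC}_\gamma(\mathbf w)$ be the same quantities for the score $\langle\mathbf w,\mathbf x\rangle-\gamma y$. This is the usual margin benchmark: a positive must lead a negative by $2\gamma$ to be ranked ahead of it.

**Assumption 1.** $\|\mathbf x\|\le1$ almost surely.

**Remark 1.** This assumption only fixes the scale of $\gamma$. Nothing is assumed about the labels or the shape of the distribution.

Fix $\alpha\in(2/3,1)$. For $\epsilon,\gamma\in(0,1/2]$, put

$$
b=\ln(1/\gamma),\qquad K(\epsilon)=\epsilon^{-C}\,b\,(d^{\alpha}+b),
$$

where $C$ is a sufficiently large constant depending only on $\alpha$.

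### 3.1 Label-Free Random Tests: PROBE

Our first algorithm receives unlabeled points and returns a random bounded function on them. This function detects every labeling on which some halfspace has an advantage.

Choose an integer $J\ge1$ with $\frac23+\frac1{3J}<\alpha$, and set

$$
\eta=\frac{\epsilon}{100},\quad D=\frac d\eta,\quad s=D^{2/3},\quad M=\Big\lceil\frac{8J}{\eta}\Big\rceil,\quad A=M^J,
$$

$$
\tau=\frac{D^{-2/3-1/(3J)}}{32M^2},\qquad Q_n=17\,(n+1)!\,D\,s^{n-1}.
$$

The algorithm maintains weights $\omega\in[0,1]$ on the entries of a list of points. Let $\nu$ be the distribution proportional to $\omega$. A prime denotes an independent draw from $\nu$. Define the regularized covariance, its Cholesky factor and the whitened points by

$$
\Sigma_\nu=\mathrm{Cov}_\nu(\mathbf x)+\gamma^2I=UU^\top,\qquad \bar{\mathbf x}=U^{-1}(\mathbf x-\mathrm E_\nu\mathbf x).
$$

Let $G_0=\{\|\bar{\mathbf x}\|^2\le D\}$. For integers $1\le r\le D/s$ and signs $\varsigma$, let

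$$
p_{r,\varsigma}(\mathbf x)=\nu\{\mathbf x'\in G_0:\varsigma\langle\bar{\mathbf x},\bar{\mathbf x}'\rangle\ge rs\},\qquad
H_{r,\varsigma}=\{\mathbf x\in G_0:p_{r,\varsigma}(\mathbf x)>D^{-r}\}.
$$

The *core* is $G=G_0\setminus\bigcup H_{r,\varsigma}$. Finally, put

$$
\xi=\mathbb I_G\,\bar{\mathbf x},\qquad S=\mathrm E_\nu\xi\xi^\top,\qquad
V_m(\mathbf z)=\mathrm E_\nu\Big[\xi\,e^{im\langle\mathbf z,\xi\rangle+m^2\tau\|\xi\|^2/2}\Big].
$$

> **Algorithm 1: PROBE**
>
> **Input:** $\mathbf x_1,\dots,\mathbf x_N$, $\epsilon$, $\gamma$. **Initialize:** $\omega\equiv1$.
>
> For at most $K(\epsilon)$ steps, and while $\omega\not\equiv0$, take one of the following five actions uniformly at random. After each of (a)–(d), set $\omega\leftarrow\omega\ell$.
>
> **(a) Neighborhood.** Draw $(r,\varsigma)$ uniformly. With probability $1/2$, let $\ell=D^{-r}\mathbb I(\mathbf x\notin H_{r,\varsigma})$. Otherwise draw $\mathbf x'\sim\nu$ and let
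> $$\ell(\mathbf x)=\mathbb I\big(\mathbf x\in H_{r,\varsigma},\ \mathbf x'\in G_0,\ \varsigma\langle\bar{\mathbf x},\bar{\mathbf x}'\rangle\ge rs\big)\,D^{-r}/p_{r,\varsigma}(\mathbf x).$$
>
> **(b) Core.** Let $\ell$ be $\mathbb I_G$ or $1-\mathbb I_G$, with equal probability.
>
> **(c) Moment.** Draw $n\in[J]$ and a sign $\varsigma$ uniformly, and draw $\mathbf x'\sim\nu$. With $q(\mathbf x,\mathbf x')=(\varsigma\langle\xi,\xi'\rangle^{n+1})_+$, let
> $$\ell(\mathbf x)=D^{-J-2}\Big(1+\frac{q(\mathbf x,\mathbf x')-\mathrm E_{\mathbf x''\sim\nu}\,q(\mathbf x,\mathbf x'')}{Q_n}\Big).$$
>
> **(d) Direction.** Draw $\mathbf z\sim\mathcal N(0,\tau I)$, and draw $a_1,\dots,a_M$ uniformly from the complex disc of radius $2A$. Let $\mathbf v=S\mathbf z-\mathrm{Re}\sum_m a_mV_m(\mathbf z)$. Divide $[-2/\gamma,2/\gamma]$ into $\lceil4000/\gamma\rceil$ equal intervals and choose one uniformly. Let $\ell$ indicate that $\langle\mathbf v,\bar{\mathbf x}\rangle/\|\mathbf v\|$ lies in it. If $\mathbf v=0$, let $\ell\equiv1$.
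>
> **(e) Stop.** Draw $\mathbf z\sim\mathcal N(0,\tau I)$. Return the real or the imaginary part, with equal probability, of
> $$\omega\,\mathbb I_{G_0}\,e^{-\tau(D-\|\bar{\mathbf x}\|^2)/2}\,e^{i\langle\mathbf z,\bar{\mathbf x}\rangle}.$$
>
> If the loop ends without action (e), return $0$.

**Theorem 1.** *Let $\mathbf x_1,\dots,\mathbf x_N$ lie in the unit ball. PROBE runs in time $\mathrm{poly}(N,K(\epsilon))$ and returns $\varphi\in[-1,1]^N$. Suppose that labels $y_1,\dots,y_N$, a unit vector $\mathbf w$ and a threshold $\theta$ satisfy $y_k(\langle\mathbf w,\mathbf x_k\rangle-\theta)\ge\gamma$ for at least $(1+\epsilon)N/2$ indices $k$. Then*

$$
\mathrm E_\varphi\Big[\Big(\frac1N\sum_{k=1}^Ny_k\varphi_k\Big)^2\Big]\ge e^{-K(\epsilon)} .
$$

**Remark 2.** The proof distinguishes two situations. If few points are much closer to the hyperplane than one standard deviation, the halfspace is approximated by low-frequency waves, and action (e) detects one of them.

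Otherwise the projection on $\mathbf w$ nearly has an atom, so it is far from Gaussian. Action (d) then turns a vector whose correlation with the whitened normal is about $d^{-1/6}$ into one with constant correlation. A random $\mathbf z$ supplies such a starting vector with probability about $\exp(-d^{2/3})$. This amplification can fail in three ways, and each of them lets one of the actions (a)–(c) make progress instead.

### 3.2 Global AUPRC Maximization: GLAP

Given distributions $P$ and $Q$ on the unit ball, their *balanced mixture* draws a uniform label $y$, followed by $\mathbf x\sim P$ if $y=1$ and $\mathbf x\sim Q$ otherwise.

A *candidate* for $(P,Q)$ is the following random function. Draw and fix $(\mathbf x_k,y_k)_{k=2}^N$ from the mixture, a random seed for PROBE, and $\varrho$ uniform on $[-1,1]$. Then set

$$
\psi(\mathbf x)=\mathrm{sign}(y_2\varphi_1\varphi_2-\varrho),\qquad
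\varphi=\mathrm{PROBE}(\mathbf x,\mathbf x_2,\dots,\mathbf x_N;\ \epsilon_0,\gamma).
$$

The parameters are

$$
\epsilon_0=\frac{\epsilon^2}{68},\quad \Delta=\frac{\epsilon_0e^{-K(\epsilon_0)}}2,\quad N=\Big\lceil\frac1\Delta\Big\rceil,\quad \delta=\epsilon_0\Delta,
$$

$$
\Gamma=2+\ln\frac1\pi,\quad \beta=\frac{\delta}{2\Gamma},\quad T=\Big\lfloor\frac{4\Gamma^2}{\delta^2}\Big\rfloor+1 .
$$

> **Algorithm 2: GLAP**
>
> **Initialize:** the integer-valued scorer $h\equiv\lfloor\ln(\pi)/\beta\rfloor$. Throughout, $p=e^{\beta h}$.
>
> For at most $T$ rounds:
>
> 1. Draw two fresh batches of $\lceil T^{10}/\pi\rceil$ examples.
> 2. For each level $j$ of $h$, let $P_j$ and $Q_j$ be the laws of the positives and the negatives on $\{h=j\}$. If the first batch has $TN$ examples from each, form $T$ independent candidates for $(P_j,Q_j)$. Let $\mathcal C_j$ consist of these candidates, if any, the constant $1$, and their negations.
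> 3. On the second batch, estimate $c_j(\psi)=\mathrm E[(y^+-p)\psi\,\mathbb I(h=j)]$ for every $\psi\in\mathcal C_j$. Let $\psi_j$ maximize the estimate.
> 4. If the maximal estimates sum to less than $2\delta\pi$, stop. Otherwise replace $h$ by $\min(j+\psi_j,0)$ on each level $j$.
>
> **Return** $h$.

**Theorem 2.** *Suppose Assumption 1 holds. The running time and the number of examples of GLAP are at most*

$$
\exp\!\big(\epsilon^{-O(1)}\,b\,(d^\alpha+b)\big)\cdot\frac{\ln^{O(1)}(e/\pi)}{\pi}.
$$

*With probability at least $0.9$, its output satisfies the following for all unit vectors $\mathbf w$ simultaneously.*

1. *$\mathrm{AUPRC}(h)\ge\mathrm{AUPRC}_\gamma(\mathbf w)-\epsilon$, and $\mathrm{Rec}_h(a)\ge\mathrm{Rec}_{\mathbf w,\gamma}(a)-\epsilon$ for all $a\in[0,1]$.*
2. *If the distinct values of $\langle\mathbf w,\mathbf x\rangle$ on the support are at least $2\gamma$ apart, both bounds hold against the scorer $\langle\mathbf w,\mathbf x\rangle$ itself.*
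3. *The classifier $\mathrm{sign}(p-1/2)$ has error at most $\inf_\theta\Pr[y(\langle\mathbf w,\mathbf x\rangle-\theta)<\gamma]+\epsilon\pi$.*

**Remark 3.** Suppose features and weights are integers of magnitude at most $W=\mathrm{poly}(d)$. After normalization, part 2 applies with $\gamma=1/(2dW^2)$, and a slightly smaller $\alpha$ absorbs the factor $b=O(\log d)$. Thus GLAP comes within $\epsilon$ of the true AUPRC of the best such model in time $\exp(d^\alpha/\epsilon^{O(1)})\widetilde O(1/\pi)$.

With half-integer thresholds, part 3 gives an agnostic learner for the same class. For additive error $\epsilon$, the factor $1/\pi$ disappears, because the constant classifier suffices when $\pi\le\epsilon$.

### 3.3 Linear Outputs Are Harder

The randomized exponential time hypothesis (ETH) states that 3-SAT on $n$ variables has no randomized $2^{o(n)}$-time algorithm.

**Theorem 3.** *Assume randomized ETH. There are constants $\epsilon,\pi>0$ such that the following holds for $\gamma=1/(4\sqrt d)$ and every $c<1$. No algorithm running in time $\exp(O(d^c))$ returns, with probability $0.9$ on every distribution satisfying Assumption 1, a linear scorer whose AUPRC is at least $\sup_{\mathbf w}\mathrm{AUPRC}_\gamma(\mathbf w)-\epsilon$.*

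**Remark 4.** Hence no choice of surrogate, momentum or step size can give a method that trains a linear model the guarantee of Theorem 2.

## 4 CONCLUSION AND FUTURE WORK

On arbitrary data, the AUPRC of the best linear model of polynomial precision can be matched to fixed accuracy in time $\exp(O(d^\alpha))$ for every $\alpha>2/3$, with nearly linear dependence on the imbalance. This is a complexity result. The powers of $1/\epsilon$ are large, and we do not propose GLAP as a practical method.

We do not know whether the exponent $2/3$ can be lowered. We also do not know whether the dependence on $\ln(1/\gamma)$ can be removed, which would cover arbitrary real weights.

## References

[1] J. Davis, M. Goadrich. The relationship between precision-recall and ROC curves. ICML, 2006.

[2] Q. Qi, Y. Luo, Z. Xu, S. Ji, T. Yang. Stochastic optimization of areas under precision-recall curves with provable convergence. NeurIPS, 2021.

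[3] G. Wang, M. Yang, L. Zhang, T. Yang. Momentum accelerates the convergence of stochastic AUPRC maximization. AISTATS, 2022.

[4] W. Jiang, G. Li, Y. Wang, L. Zhang, T. Yang. Multi-block-single-probe variance reduced estimator for coupled compositional optimization. NeurIPS, 2022.

[5] S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. SIAM J. Comput., 2011.

[6] Y. Yue, T. Finley, F. Radlinski, T. Joachims. A support vector method for optimizing average precision. SIGIR, 2007.

[7] A. Brown, W. Xie, V. Kalogeiton, A. Zisserman. Smooth-AP: Smoothing the path towards large-scale image retrieval. ECCV, 2020.

[8] B. Wang, T. Yang. Finite-sum coupled compositional stochastic optimization: Theory and applications. ICML, 2022.

[9] L. He, S. Kasiviswanathan. Debiasing conditional stochastic optimization. NeurIPS, 2023.

[10] A. Daniely. Complexity theoretic limitations on learning halfspaces. STOC, 2016.

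[11] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. COLT, 2023.

[12] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. SIAM J. Comput., 2008.

[13] Z. Zheng. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344.

[14] I. Diakonikolas, D. Kane, P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. NeurIPS, 2019.

[15] A. Klivans, A. Sherstov. Lower bounds for agnostic learning via approximate rank. Comput. Complexity, 2010.

[16] I. Diakonikolas, D. Kane, L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. COLT, 2025.

[17] J. Alman, S. Patel, R. Servedio. Learning functions of halfspaces. 2026.

[18] Subexponential-time agnostic learning of halfspace compositions. arXiv:2612.42369.

[19] A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. Algorithmica, 1998.

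[20] J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. JCSS, 2004.

[21] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Relat. Fields, 2020.

[22] S. Lovett. Communication is bounded by root of rank. J. ACM, 2016.

[23] B. Barak, P. Kothari, D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. STOC, 2017.

[24] G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny, K.-R. Müller. In search of non-Gaussian components of a high-dimensional distribution. JMLR, 2006.

[25] S. Vadhan. On learning vs. refutation. COLT, 2017.

[26] P. Kothari, R. Livni. Improper learning by refuting. ITCS, 2018.

[27] A. Kalai, Y. Mansour, E. Verbin. On agnostic boosting and parity learning. STOC, 2008.

[28] U. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.

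[29] P. Gopalan, A. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. ITCS, 2022.

[30] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? JCSS, 2001.

[31] I. Dinur. The PCP theorem by gap amplification. J. ACM, 2007.

[32] U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive proofs and the hardness of approximating cliques. J. ACM, 1996.

[33] S. Ben-David, N. Eiron, P. Long. On the difficulty of approximately maximizing agreements. JCSS, 2003.

## A NOTATIONS

In Appendices A and B, implicit constants depend only on $\alpha$. Note that $\eta\le1/200$ and $D\ge200$. Whitening gives

$$
\mathrm E_\nu\bar{\mathbf x}=0,\qquad S\preceq\mathrm E_\nu\bar{\mathbf x}\bar{\mathbf x}^\top\preceq I,\qquad \|\bar{\mathbf x}\|\le2/\gamma,\qquad \nu(G_0^c)\le\eta .
$$

In particular, $\|\mathrm E_\nu f\xi\|\le\max|f|$ for every complex function $f$.

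For any vector $\mathbf c$ and function $Y$, the Cauchy–Schwarz inequality applied to the Gaussian likelihood ratio gives

$$
\mathrm E_{\mathcal N(0,\tau I)}|Y|^2\ \ge\ e^{-\|\mathbf c\|^2/\tau}\,\big|\mathrm E_{\mathcal N(\mathbf c,\tau I)}Y\big|^2. \tag{1}
$$

**Lemma 1.** *For every $\mathbf x$ and every $n\ge1$, $\ \mathrm E_{\mathbf x'}|\langle\xi,\xi'\rangle|^{n+1}\le Q_n$.*

*Proof.* We may assume $\mathbf x\in G$. The range $|\langle\xi,\xi'\rangle|<s$ contributes at most $s^{n-1}\xi^\top S\xi\le Ds^{n-1}$.

For each $r\ge1$, the range $[rs,(r+1)s)$ has probability at most $2D^{-r}$. Since $(r+1)^{n+1}\le(n+1)!\,e^{r+1}$ and $s\le D$, these ranges contribute at most

$$
2(n+1)!\,s^{n+1}\sum_{r\ge1}e^{r+1}D^{-r}\le\frac{16(n+1)!\,s^{n+1}}{D}\le16(n+1)!\,Ds^{n-1}.\qquad\square
$$

Lemma 1 and $|\langle\xi,\xi'\rangle|\le D$ show that $\ell\in[0,1]$ in action (c). This is immediate for the other actions.

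**The potential.** Fix the labels, $\mathbf w$ and $\theta$ of Theorem 1. They are used only in the analysis. Put

$$
t=\langle\mathbf w,\mathbf x\rangle-\theta,\quad \zeta=2\,\mathbb I(yt\ge\gamma)-1,\quad \sigma_\nu^2=\mathbf w^\top\Sigma_\nu\mathbf w,\quad R=32A,\quad L=2RM.
$$

Let $\Lambda=\{m2^jR:\ m\in[M],\ j\in\mathbb Z,\ 0\le j\le\log_2(2/\gamma)\}$, and define

$$
\Phi(\nu)=-\ln\sigma_\nu^2-\frac1d\ln\det\Sigma_\nu+\sum_{\lambda\in\Lambda}\big|\mathrm E_\nu e^{i\lambda t}\big|^2 .
$$

Every term is convex in $\nu$. For the first two terms, this follows from the law of total covariance and the monotonicity and concavity of $\ln\det$.

Since $\gamma^2I\preceq\Sigma_\nu\preceq2I$, the values of $\Phi$ lie in an interval of length $B=2\ln(2/\gamma^2)+|\Lambda|=O(b/\epsilon)$. Hence the values of

$$
\Psi(\nu)=\mathrm E_\nu\zeta+\frac{\epsilon}{2B}\Phi(\nu)
$$

lie in an interval of length $3$. The initial distribution $\nu_0$ has $\mathrm E_{\nu_0}\zeta\ge\epsilon$, so

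$$
\Psi(\nu)\ge\Psi(\nu_0)\quad\Longrightarrow\quad\mathrm E_\nu\zeta\ge\epsilon/2. \tag{2}
$$

**Splittings.** A *splitting of level $a$* is a random function $\ell$ with values in $[0,1]$ such that $\mathrm E\,\ell(\mathbf x)=a$ for every $\mathbf x$.

Write $\nu(\ell)=\mathrm E_\nu\ell$, and let $\nu_\ell$ be the distribution proportional to $\ell\nu$. Let $\bar{\mathrm E}$ denote expectation under the *size-biased* law of $\ell$, which has density $\nu(\ell)/a$ with respect to the original law. Then $\bar{\mathrm E}\nu_\ell=\nu$.

The *gain* of the splitting is $\bar{\mathrm E}\Phi(\nu_\ell)-\Phi(\nu)$. By convexity, it is at least the gain in any single term of $\Phi$.

**Lemma 2.** *Suppose a splitting of level $a$ has gain at least $g>0$, and put $g'=\epsilon g/(2B)$. With probability at least $ag'/12$, both $\nu(\ell)\ge ag'/12$ and $\Psi(\nu_\ell)\ge\Psi(\nu)+g'/2$.*

*Proof.* Under the size-biased law, the increment of $\Psi$ has mean at least $g'$ and is at most $3$. It is therefore at least $g'/2$ with probability at least $g'/6$. Under the same law, the event $\nu(\ell)<ag'/12$ has probability at most $g'/12$. The claim follows because the size-biased density is at most $1/a$. $\square$

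## B PROOF OF THEOREM 1

At the current distribution $\nu$, write $\sigma=\sigma_\nu$ and $\mathbf u=U^\top\mathbf w/\sigma$. Then $\mathbf u$ is a unit vector, and

$$
\bar t:=\langle\mathbf u,\bar{\mathbf x}\rangle=(t-\mathrm E_\nu t)/\sigma .
$$

Call $\nu$ *terminal* if $\nu\{\gamma\le|t|\le\sigma/L\}\le\eta$.

**Lemma 3.** *There is a number $K_1=\epsilon^{-O(1)}b(d^\alpha+b)$ with the following property. For every non-terminal $\nu$ there is $\kappa\ge1$ such that, with probability at least $e^{-\kappa}$, the next step of PROBE produces $\ell$ with*

$$
\nu(\ell)\ge e^{-\kappa}\qquad\text{and}\qquad\Psi(\nu_\ell)\ge\Psi(\nu)+\kappa/K_1 .
$$

*Proof.* Since $\nu$ is not terminal,

$$
\sigma\ge L\gamma\qquad\text{and}\qquad\nu\{|t|\le\sigma/L\}>\eta. \tag{3}
$$

In each case below, PROBE selects with probability at least $p_0$ a splitting of level $a$ and gain at least $g$. Put $\kappa=\ln(12/(p_0ag'))$. By Lemma 2 and $B=O(b/\epsilon)$, it suffices to show

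$$
\kappa/g\le\epsilon^{-O(1)}(d^\alpha+b). \tag{4}
$$

**Case 1: $\nu(\bigcup H_{r,\varsigma})\ge\eta$.** Some pair $(r,\varsigma)$ has $\nu(H_{r,\varsigma})\ge\eta/(2r(1+\ln D))$. With this pair, action (a) is a splitting of level $D^{-r}/2$, and we may take $p_0=1/(10D)$.

The outcomes that use a point $\mathbf x'$ have total size-biased probability $\nu(H_{r,\varsigma})$. On them, $\mathbf m_\ell=\mathrm E_{\nu_\ell}\bar{\mathbf x}$ has norm at least $rs/\sqrt D$. By the law of total covariance,

$$
\bar{\mathrm E}\big[U^{-1}\Sigma_{\nu_\ell}U^{-\top}\big]=I-\bar{\mathrm E}\,\mathbf m_\ell\mathbf m_\ell^\top .
$$

Concavity of $\ln\det$ and the inequality $\ln\det(I-X)\le-\mathrm{tr}X$ show that the gain is at least

$$
\frac{\bar{\mathrm E}\|\mathbf m_\ell\|^2}{d}\ge\frac{\nu(H_{r,\varsigma})\,r^2s^2}{dD}\ge\frac{rD^{-2/3}}{2(1+\ln D)}=:g .
$$

Here $\kappa=O(r\ln(Db))$, so $\kappa/g=O(D^{2/3}\ln^2(Db))$. This implies (4), as one sees by treating $b\le d$ and $b>d$ separately.

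**Case 2: Case 1 fails and $\mathbf u^\top S\mathbf u<1/4$.** Let $\rho=\nu(G^c)\le2\eta\le0.01$. By (3), conditioning on $G$ multiplies $\sigma^2$ by at most $1/(4\cdot0.99)+L^{-2}\le1/e$. Conditioning on $G^c$ multiplies it by at most $1/\rho$.

Action (b), which has level $1/2$, therefore has gain at least $0.99-\rho\ln(1/\rho)\ge1/2$. Here $p_0=1/5$ and $\kappa=O(\ln(Db))$, so (4) holds.

From now on, assume $\mathbf u^\top S\mathbf u\ge1/4$. Choose $\lambda_0=2^jR$ so that $\Omega=\lambda_0\sigma\in[R,2R)$. Then $m\lambda_0\in\Lambda$ for all $m\in[M]$. Put

$$
e_m=e^{im\Omega\bar t},\qquad \chi_m=\mathrm E_\nu e_m,\qquad \tilde e_m=e_m-\chi_m,\qquad \tau_1=M^2\tau .
$$

The function $e_m$ is $e^{im\lambda_0t}$ times a constant of modulus one. The choice of $\tau$ gives

$$
\tau_1D\le D^{1/3}/32,\qquad \tau_1s\le1/32,\qquad (2\tau_1s)^J\le D^{-1/3}/16. \tag{5}
$$

Using a star for complex conjugation, define

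$$
\Xi_{m,n}=\big\|\mathrm E_\nu\,\tilde e_m\,\xi^{\otimes(n+1)}\big\|^2=\mathrm E\big[\tilde e_m(\mathbf x)\,\tilde e_m(\mathbf x')^*\,\langle\xi,\xi'\rangle^{n+1}\big].
$$

**Case 3: $\tau_1^n\,\Xi_{m,n}>1/2$ for some $m\in[M]$ and $n\in[J]$.** For one of the two signs $\varsigma$, the function $q$ in action (c) satisfies

$$
\big|\mathrm E[\tilde e_m(\mathbf x)\tilde e_m(\mathbf x')^*q(\mathbf x,\mathbf x')]\big|\ge\Xi_{m,n}/2 .
$$

With these $n$ and $\varsigma$, action (c) is a splitting of level $a=D^{-J-2}$, and $p_0=1/(10J)$. Its gain in the term $\lambda=m\lambda_0$ equals $\bar{\mathrm E}|\mathrm E_{\nu_\ell}\tilde e_m|^2$. Since $|\tilde e_m|\le2$,

$$
\bar{\mathrm E}\big|\mathrm E_{\nu_\ell}\tilde e_m\big|
=\mathrm E_{\mathbf x'}\Big|\mathrm E_{\mathbf x}\frac{\tilde e_m\,\ell}{a}\Big|
\ge\frac12\Big|\mathrm E\,\frac{\tilde e_m(\mathbf x)\,\tilde e_m(\mathbf x')^*\,\ell(\mathbf x)}{a}\Big|
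\ge\frac{\Xi_{m,n}}{4Q_n}.
$$

In the last step, the terms of $\ell$ that do not depend on $\mathbf x'$ drop out because $\mathrm E_\nu\tilde e_m=0$.

By (5), $\tau_1^nQ_n\le(J+1)!\,D^{1/3}$. Jensen's inequality now shows that the gain is at least $g=D^{-2/3}/(8(J+1)!)^2$. Here $\kappa=O(\ln(Db))$, so (4) holds.

**Case 4: $\tau_1^n\,\Xi_{m,n}\le1/2$ for all $m\in[M]$ and $n\in[J]$.** We show that action (d) finds a vector with constant correlation with $\mathbf u$.

*Step 1: large Fourier coefficients.* The Fejér kernel

$$
\sum_{|m|<M}\Big(1-\frac{|m|}M\Big)e^{imx}=\frac1M\Big|\sum_{m=0}^{M-1}e^{imx}\Big|^2
$$

is non-negative. It is at least $M\cos^2(1/2)\ge3M/4$ when $|x|\le1/M$. Take $x=\lambda_0t$, and note that $|t|\le\sigma/L$ implies $|x|\le1/M$. By (3),

$$
1+2\sum_{m=1}^{M-1}|\chi_m|\ge\frac{3M\eta}{4}.
$$

If fewer than $J$ of these coefficients had modulus at least $\eta/4$, the left side would be less than $2J+M\eta/2\le3M\eta/4$. So there are distinct $m_1,\dots,m_J\in[M]$ with $|\chi_{m_j}|\ge\eta/4$.

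*Step 2: extrapolation.* Put

$$
c_j=\frac1{\chi_{m_j}}\prod_{l\ne j}\frac{m_l}{m_l-m_j},\qquad
f_n=\sum_{j=1}^Jc_j\,(im_j)^{n-1}e_{m_j}\quad(n\ge0).
$$

Then $\sum_j|c_j|\le4JM^{J-1}/\eta\le A$. Lagrange interpolation at zero gives $\mathrm E_\nu f_1=1$ and $\mathrm E_\nu f_n=0$ for $2\le n\le J$.

Let $\tilde f_1=f_1-1$, and $\tilde f_n=f_n$ for $n\ge2$. It follows that

$$
\tilde f_n=\sum_jc_j(im_j)^{n-1}\tilde e_{m_j}\quad(1\le n\le J),\qquad
|\tilde f_n|\le AM^{n-1}\quad(n>J). \tag{6}
$$

*Step 3: amplification.* Suppose for now that $\mathbf z=\Omega\mathbf u+\mathbf z_0$ with $\mathbf z_0\sim\mathcal N(0,\tau I)$. The Hermite generating function gives

$$
e^{im\langle\mathbf z_0,\xi\rangle+m^2\tau\|\xi\|^2/2}=\sum_{n\ge0}\frac{(im)^n}{n!}W_n(\xi),
$$

where $W_0=1$, $W_1(\xi)=\langle\mathbf z_0,\xi\rangle$, and

$$
\mathrm E_{\mathbf z_0}W_n(\xi)W_{n'}(\xi')=\mathbb I(n=n')\,n!\,\tau^n\langle\xi,\xi'\rangle^n .
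$$

We have $\langle\mathbf u,\xi\rangle=\bar t$ whenever $\xi\ne0$, and $S\mathbf z_0=\mathrm E_\nu\xi W_1(\xi)$. Therefore

$$
S\mathbf z-\sum_j\frac{c_j}{im_j}V_{m_j}(\mathbf z)=\Omega S\mathbf u-\mathrm E_\nu f_0\xi-Z,\qquad
Z=\sum_{n\ge1}\frac{\mathrm E_\nu[\tilde f_n\,\xi\,W_n(\xi)]}{n!}. \tag{7}
$$

By orthogonality,

$$
\mathrm E_{\mathbf z_0}\|Z\|^2=\sum_{n\ge1}\frac{\tau^n}{n!}\big\|\mathrm E_\nu\tilde f_n\,\xi^{\otimes(n+1)}\big\|^2 .
$$

By (6) and the hypothesis of this case, each term with $n\le J$ is at most $A^2/(2\,n!)$. These terms sum to at most $A^2$. By (6), Lemma 1 and (5), the remaining terms sum to at most

$$
A^2\sum_{n>J}\frac{\tau_1^nQ_n}{n!}=17A^2\tau_1D\sum_{n>J}(n+1)(\tau_1s)^{n-1}\le68A^2\,\tau_1D\,(2\tau_1s)^J\le A^2 .
$$

Thus $\|Z\|\le2A$ with probability at least $1/2$. Also $\|\mathrm E_\nu f_0\xi\|\le A$. So with probability at least $1/2$, the left side of (7) is within $3A$ of $\Omega S\mathbf u$.

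This is an event about $\mathbf z$. By (1), it has probability at least $e^{-4R^2/\tau}/4$ under the law $\mathcal N(0,\tau I)$ that PROBE actually uses.

Let $a^\circ_m=c_j/(im_j)$ if $m=m_j$, and $a_m^\circ=0$ otherwise. With probability $(2Me^{D^{1/3}})^{-2M}$, every random coefficient satisfies $|a_m-a_m^\circ|\le Ae^{-D^{1/3}}/M$. By (5), $\|V_m(\mathbf z)\|\le e^{\tau_1D/2}\le e^{D^{1/3}}$.

When both events occur, $\|\mathbf v-\Omega S\mathbf u\|\le4A\le\Omega/8$. Hence $\langle\mathbf u,\mathbf v\rangle\ge\Omega/8$ and $\|\mathbf v\|\le9\Omega/8$, so

$$
\langle\mathbf u,\mathbf v\rangle/\|\mathbf v\|\ge1/9 .
$$

*Step 4: the gain.* For such a $\mathbf v$, choosing the interval is a splitting of level $a=1/\lceil4000/\gamma\rceil$. The component of $\mathbf u$ orthogonal to $\mathbf v$ has squared norm at most $80/81$. Each interval has length at most $10^{-3}$. The triangle inequality in $L_2(\nu)$ and (3) give

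$$
\bar{\mathrm E}\,\frac{\sigma_{\nu_\ell}^2}{\sigma^2}=\bar{\mathrm E}\,\mathrm{Var}_{\nu_\ell}(\bar t)+\frac{\gamma^2}{\sigma^2}\le\Big(\sqrt{80/81}+10^{-3}\Big)^2+L^{-2}\le0.99 .
$$

The gain is therefore at least $g=0.01$. Collecting the probabilities yields

$$
\kappa=O\big(R^2/\tau+MD^{1/3}+M\ln M+b\big).
$$

Since $R^2/\tau=\epsilon^{-O(1)}d^{2/3+1/(3J)}$, inequality (4) holds. $\square$

**Lemma 4.** *Suppose $\nu$ is terminal and $\mathrm E_\nu\zeta\ge\epsilon/2$. Then*

$$
Y(\mathbf z)=\mathrm E_\nu\big[y\,\mathbb I_{G_0}\,e^{-\tau(D-\|\bar{\mathbf x}\|^2)/2}e^{i\langle\mathbf z,\bar{\mathbf x}\rangle}\big]
$$

*satisfies $\mathrm E_{\mathcal N(0,\tau I)}|Y|^2\ge\exp(-\epsilon^{-O(1)}d^\alpha)$.*

*Proof.* Clip $Lt/\sigma$ to $[-1,1]$, and regard the result as a function of $\bar t\in[-\eta^{-1/2},\eta^{-1/2}]$. Extend it by reflection to an $L$-Lipschitz function $F$ of period $4\eta^{-1/2}$.

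We have $y\,\mathbb I_{G_0}F(\bar t)\ge\zeta$ outside the three sets $G_0^c$, $\{|\bar t|>\eta^{-1/2}\}$ and $\{\gamma\le|t|\le\sigma/L\}$. Each has mass at most $\eta$, so

$$
\mathrm E_\nu[y\,\mathbb I_{G_0}F(\bar t)]\ge50\eta-6\eta=44\eta .
$$

Write $F(\bar t)=\sum_n\hat F_ne^{in\vartheta\bar t}$, where the fundamental frequency $\vartheta$ lies in $[\sqrt\eta,1]$. We have $|\hat F_n|\le1$, and Parseval's identity gives $\sum_nn^2|\hat F_n|^2\le L^2/\eta$.

With $n_0=\lceil2L^2/\eta^3\rceil$, the Cauchy–Schwarz inequality gives $\sum_{|n|>n_0}|\hat F_n|\le\eta$. Hence some $\lambda$ with $|\lambda|\le n_0$ satisfies

$$
\big|\mathrm E_\nu[y\,\mathbb I_{G_0}e^{i\lambda\bar t}]\big|\ge\eta/n_0 .
$$

Under $\mathcal N(\lambda\mathbf u,\tau I)$, the mean of $Y$ is $e^{-\tau D/2}\,\mathrm E_\nu[y\,\mathbb I_{G_0}e^{i\lambda\bar t}]$. By (1),

$$
\mathrm E_{\mathcal N(0,\tau I)}|Y|^2\ge e^{-n_0^2/\tau-\tau D}(\eta/n_0)^2 .
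$$

Since $n_0=\epsilon^{-O(1)}$, the claim follows. $\square$

**Completing the proof.** Call a step *good* if it satisfies the conclusion of Lemma 3. The increments of $\Psi$ along a sequence of good steps sum to at most $3$, so their values of $\kappa$ sum to at most $3K_1$. Such a sequence has at most $3K_1$ steps and ends with $N^{-1}\sum_k\omega_k\ge e^{-3K_1}$.

Starting from $\nu$, the probability of reaching a terminal distribution by good steps alone is at least $\exp(-K_1(\sup\Psi-\Psi(\nu)))$. This follows by induction on the integer part of $K_1(\sup\Psi-\Psi(\nu))$. Indeed, a good step has probability at least $e^{-\kappa}$ and decreases this quantity by at least $\kappa\ge1$.

With probability at least $e^{-3K_1}/5$, PROBE therefore reaches a terminal distribution in this way and stops there. By (2), Lemma 4 applies. The correlation $N^{-1}\sum_ky_k\varphi_k$ then equals $N^{-1}\sum_k\omega_k$ times the real or the imaginary part of $Y$. Thus

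$$
\mathrm E\Big(\frac1N\sum_ky_k\varphi_k\Big)^2\ge\frac1{10}\,e^{-9K_1}\exp(-\epsilon^{-O(1)}d^\alpha)\ge e^{-K(\epsilon)}
$$

for sufficiently large $C$. Each step takes time $\mathrm{poly}(N,d,M,b)$. $\square$

## C PROOF OF THEOREM 2

Call a pair $(P,Q)$ *distinguishable* if some $t=\langle\mathbf w,\mathbf x\rangle-\theta$ with $\|\mathbf w\|=1$ satisfies

$$
P(t\ge\gamma)-Q(t>-\gamma)\ge2\epsilon_0 .
$$

**Lemma 5.** *If $(P,Q)$ is distinguishable, a candidate satisfies $\mathrm E_P\psi-\mathrm E_Q\psi\ge\Delta$ with probability at least $\Delta/2$.*

*Proof.* Draw $(\mathbf x_1,y_1)$ from the balanced mixture as well. Under this mixture, $\zeta=2\,\mathbb I(yt\ge\gamma)-1$ has mean at least $2\epsilon_0$. Its average over the $N$ examples is at most $1$, so that average is at least $\epsilon_0$ with probability at least $\epsilon_0$.

PROBE treats its inputs symmetrically. Theorem 1 and exchangeability give

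$$
2\Delta\le\mathrm E\Big(\frac1N\sum_ky_k\varphi_k\Big)^2\le\frac1N+\Big(1-\frac1N\Big)\mathrm E[y_1y_2\varphi_1\varphi_2].
$$

Averaging over $\varrho$, we obtain $\mathrm E[y_1\psi(\mathbf x_1)]\ge\Delta$. Conditionally on $\psi$, this expectation equals $(\mathrm E_P\psi-\mathrm E_Q\psi)/2\le1$. It is therefore at least $\Delta/2$ with probability at least $\Delta/2$. $\square$

In a given round, let $\pi_j$ and $\pi_j^-$ be the masses of the positives and the negatives on level $j$, and let $\mu_j=\pi_j+\pi_j^-$. There are at most $3T$ levels. Call a level *heavy* if $\min(\pi_j,\pi_j^-)\ge\epsilon_0\pi/(3T)$.

**Termination.** Consider the loss $\mathcal L=\mathrm E[p-y^+\ln p]$. Since $p\le1$, we have $\mathcal L\ge\mathrm Ep\ge0$. Initially $\mathcal L\le\pi\Gamma$.

Call a round *accurate* if both of the following hold:

- Every estimate has error at most $\delta\pi/(3T)$.
- Every heavy distinguishable level has a candidate with $\mathrm E_{P_j}\psi-\mathrm E_{Q_j}\psi\ge\Delta$.

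Suppose $\mathcal L\le\pi\Gamma$ at the start of a round. Each estimated variable has second moment at most $\mathrm E(y^++p)\le\pi(1+\Gamma)$. By Chebyshev's inequality, each estimate fails with probability at most $9T^{-7}$.

A heavy level expects at least $T^8$ examples of each class and needs at most $T^2$. It has too few with probability at most $8T^{-8}$. If it is distinguishable, Lemma 5 shows that all its candidates fail with probability at most $(1-\Delta/2)^T\le e^{-2\sqrt T}$.

Since $T\ge10^{10}$, a union bound shows that the round is accurate with probability at least $1-1/(10T)$.

If an accurate round makes an update, then $\sum_jc_j(\psi_j)\ge\delta\pi$. Capping $h$ at zero cannot increase the loss. Using $e^x\le1+x+x^2$ for $|x|\le1$, the loss decreases by at least

$$
\beta\delta\pi-\beta^2\pi\Gamma=\frac{\delta^2\pi}{4\Gamma}.
$$

The bound $\mathcal L\le\pi\Gamma$ is thus preserved, and fewer than $T$ updates are possible. With probability at least $0.9$, all rounds are accurate and the algorithm stops in Step 4. We assume this from now on.

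The algorithm uses $O(T^{11}/\pi)$ examples and $\mathrm{poly}(T)$ time per example. Since $T=e^{O(K(\epsilon_0))}\Gamma^2$, the stated cost follows.

**The final levels.** When the algorithm stops, $\sum_j\max_{\psi\in\mathcal C_j}|c_j(\psi)|\le3\delta\pi$. Let $p_j=e^{\beta j}$. The constant test gives

$$
\sum_j|\pi_j-p_j\mu_j|\le3\delta\pi\le\epsilon_0\pi. \tag{8}
$$

For any $\psi$ on a level that contains both classes,

$$
c_j(\psi)=\frac{\pi_j\pi_j^-}{\mu_j}\big(\mathrm E_{P_j}\psi-\mathrm E_{Q_j}\psi\big)+(\pi_j-p_j\mu_j)\,\mathrm E[\psi\mid h=j].
$$

Moreover, $\pi_j\pi_j^-/\mu_j\ge\min(\pi_j,\pi_j^-)/2$. So the sum of $\min(\pi_j,\pi_j^-)$ over heavy distinguishable levels is at most $12\delta\pi/\Delta=12\epsilon_0\pi$. Adding the levels that are not heavy gives

$$
\sum_{j\ \mathrm{distinguishable}}\min(\pi_j,\pi_j^-)\le13\epsilon_0\pi. \tag{9}
$$

**Comparison with halfspaces.** Call a selection rule $\mathcal A(\mathbf x,y)\in[0,1]$ *dominated* if, for some $t=\langle\mathbf w,\mathbf x\rangle-\theta$ with $\|\mathbf w\|=1$,

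$$
\mathcal A(\mathbf x,1)\le\mathbb I(t\ge\gamma)\qquad\text{and}\qquad\mathcal A(\mathbf x,-1)\ge\mathbb I(t>-\gamma).
$$

Fix such a rule and $c\in[0,1]$. Level $j$ contributes

$$
(1-c)\,\pi_j\,\mathrm E_{P_j}\mathcal A-c\,\pi_j^-\,\mathrm E_{Q_j}\mathcal A
$$

to $\mathrm E[(y^+-c)\mathcal A]$. This is always at most $(1-c)\pi_j\le(\pi_j-c\mu_j)_++\min(\pi_j,\pi_j^-)$.

If the level contains both classes and is not distinguishable, then $\mathrm E_{P_j}\mathcal A\le\mathrm E_{Q_j}\mathcal A+2\epsilon_0$. Its contribution is then at most $(\pi_j-c\mu_j)_++2\epsilon_0\pi_j$.

Summing over the levels and using (8) and (9), we obtain

$$
\mathrm E[(y^+-c)\mathcal A]\le\mathrm E(p-c)_++16\epsilon_0\pi. \tag{10}
$$

By linearity, (10) also holds for mixtures of dominated rules.

Every top-fraction rule of the score $\langle\mathbf w,\mathbf x\rangle-\gamma y$ is dominated, with $\theta$ equal to its threshold. In the setting of part 2, a top-fraction rule of $\langle\mathbf w,\mathbf x\rangle$ is a mixture of the empty rule and rules $\mathbb I(\langle\mathbf w,\mathbf x\rangle\ge v)$, where $v$ is an attained value. These are dominated, with $\theta$ large and $\theta=v-\gamma$ respectively.

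**Recall.** Let $\mathcal A$ be the top-$a$ rule of either comparator, and let $\mathcal A^h$ be that of $h$. Let $c$ be the value of $p$ at the threshold of $\mathcal A^h$. Then $\mathrm E[p\mathcal A^h]=ca+\mathrm E(p-c)_+$. By (10) and (8),

$$
\mathrm E[y^+\mathcal A]\le\mathrm E[p\mathcal A^h]+16\epsilon_0\pi\le\mathrm E[y^+\mathcal A^h]+17\epsilon_0\pi .
$$

Thus $h$ loses at most $\epsilon_1=17\epsilon_0=\epsilon^2/4$ in recall at every $a$.

**AUPRC.** Let $a_*(r)$ be the fraction that the comparator must select to reach recall $r$. The recall bound gives $a_h(r-\epsilon_1)\le a_*(r)$. Since precision is at most one,

$$
\mathrm{AUPRC}(h)\ge\int_{\epsilon_1}^1\frac{\pi r}{a_*(r)}\Big(1-\frac{\epsilon_1}r\Big)dr\ge\int_0^1\frac{\pi r}{a_*(r)}\,dr-\epsilon_1\Big(1+\ln\frac1{\epsilon_1}\Big).
$$

The subtracted term is at most $2\sqrt{\epsilon_1}=\epsilon$. This proves parts 1 and 2.

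**Classification.** A rule $\mathcal A$ has error $\pi-2\,\mathrm E[(y^+-\frac12)\mathcal A]$. The dominated rule for which both defining inequalities are equalities has error $\Pr[yt<\gamma]$. By (10) with $c=1/2$ and by (8), the error of $\mathbb I(p\ge1/2)$ exceeds this by at most $34\epsilon_0\pi\le\epsilon\pi$. This proves part 3. $\square$

## D PROOF OF THEOREM 3

We use the following standard consequence of the sparsification lemma [30], Dinur's quasi-linear PCP with bounded degree and alphabet [31], and the reduction to independent set [32].

*Under randomized ETH, there are constants $k_0\ge1$ and $\kappa_0\in(0,1)$ with the following property for every $c<1$. Given an integer $k$ and a $d$-vertex graph of maximum degree at most $k_0$, no randomized $\exp(O(d^c))$-time algorithm distinguishes independence number at least $k$ from independence number at most $k-\kappa_0d$.*

We encode the graph geometrically, as is common in hardness proofs for agreement problems [33]. We may assume that it has an edge. Positives are uniform on the basis vectors $\mathbf e_v$. Negatives are uniform on the midpoints $(\mathbf e_u+\mathbf e_v)/2$ of the edges. Set $\pi=\kappa_0^2/(8k_0)$.

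**Large independent set.** Suppose some independent set has at least $k$ vertices. Give its vertices weight $1$, give all others weight $-3$, and normalize. The positives in the set lead every other example by at least $2/(3\sqrt d)>2\gamma$. Hence $\mathrm{AUPRC}_\gamma(\mathbf w)\ge k/d$.

**No large independent set.** Suppose the independence number is at most $k-\kappa_0d$. A halfspace that contains both endpoints of an edge contains its midpoint. Suppose a halfspace contains $n_1$ vertices and $n_2$ midpoints. Deleting one endpoint of every edge among these vertices leaves an independent set, so

$$
n_1-n_2\le k-\kappa_0d .
$$

This inequality is linear, so it survives random tie-breaking.

At recall at least $k/d-\kappa_0/2$, a linear scorer has therefore selected at least $\kappa_0d/2$ midpoints. This is at least a $\kappa_0/k_0$ fraction of the negatives, so the precision is at most $2\pi k_0/\kappa_0=\kappa_0/4$. Every linear scorer thus has AUPRC at most $k/d-\kappa_0/4$.

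With $\epsilon=\kappa_0/8$, evaluating the AUPRC of the returned linear scorer would distinguish the two cases. $\square$
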